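# APPROXIMATE STATE-SPACE GAUSSIAN PROCESSES: SHORT CONVERGENCE PROOFS VIA A CHANGE OF VARIABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian process regression in one dimension can be done in linear time once the spectral density of the prior is replaced by a rational function. Karvonen and Särkkä proposed two such replacements, spectral composition and spectral preconditioning, and proved a convergence theorem for each. In this article we give short, self-contained proofs of both. The main simplification concerns preconditioning of the fractional Matérn density. After one change of variable, the denominators of all the approximants are partial sums of the same power series, so exponential convergence follows without a remainder formula or a coefficient estimate. The argument covers all frequencies, whereas the original theorem covers a bounded band. It also leads to an explicit error bound and to the exact order of the covariance error.

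**Index Terms**— Gaussian process regression, state-space approximation, fractional Matérn, spectral preconditioning, Euler transformation

## 1. INTRODUCTION

Gaussian process (GP) regression [1] infers a function $f$ from observations $y_i = f(t_i) + \varepsilon_i$, $i = 1, \dots, N$. If $f$ is a zero-mean GP with stationary covariance function $k$ and the noise is independent of $f$ and zero-mean Gaussian with covariance matrix $\mathbf{\Sigma}$, then $f(t)$ has the posterior mean and variance

$$
\begin{aligned}
\mu(t) &= \mathbf{k}^\top(t)(\mathbf{K} + \mathbf{\Sigma})^{-1}\mathbf{y}, \\
V(t) &= k(0) - \mathbf{k}^\top(t)(\mathbf{K} + \mathbf{\Sigma})^{-1}\mathbf{k}(t),
\end{aligned} \tag{1}
$$

with $\mathbf{k}_i(t) = k(t - t_i)$ and $[\mathbf{K}]_{ij} = k(t_i - t_j)$. Evaluating these formulas directly costs $\mathcal{O}(N^3)$ operations. Kalman filtering and smoothing bring the cost down to $\mathcal{O}(N)$ [2, 3], provided that the spectral density $S$ in

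$$
k(\tau) = \frac{1}{2\pi}\int_{\mathbb{R}} S(\omega)\, e^{i\omega\tau}\, d\omega \tag{2}
$$

is a rational function of $\omega^2$.

The Matérn covariance function with smoothness $\nu > 0$ and length-scale $\ell > 0$ has, up to a constant factor that we omit, the density

$$
S(\omega) = (\lambda^2 + \omega^2)^{-\alpha}, \qquad \alpha = \nu + 1/2, \quad \lambda = \sqrt{2\nu}/\ell. \tag{3}
$$

Unless $\alpha$ is an integer, this has to be approximated.

Särkkä and Piché [4] gave general conditions under which approximations of a density yield uniformly convergent posteriors. Roininen et al. [5] truncated the Taylor series of the reciprocal of (3) and showed that the resulting covariances converge to a band-limited version of the Matérn. Karvonen and Särkkä [6] then introduced the two methods considered here. They proved that composite approximations give convergent posteriors [6, Theorems 2.3 and 2.4], relying on [4], and that preconditioned approximations converge to (3) exponentially for $|\omega| \le \lambda$ [6, Theorem 2.6], by estimating a Lagrange remainder. We know of no other proof of the latter theorem. Later constructions use scale mixtures [7] or best rational approximation [8], and Bolin et al. [8] point out that no rate had been derived for the covariance error of the methods in [6].

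In this article we reprove these results of [6] at full strength. Our principal target is the preconditioning theorem, the one whose proof in [6] requires a substantial calculation. We remove the calculation by passing to the variable $u = \omega^2/(\lambda^2 + \omega^2)$. The substitution is Euler's classical series transformation [9, Chapter VIII], and the polynomial identity that it produces is a known one for partial sums of the binomial series [10, Eq. (5.19)]. Our contribution is to recognize spectral preconditioning as an instance of this transformation. No result of [4–10] is used in the proofs.

## 2. MAIN RESULTS

Sections 2.1 and 2.2 contain the complete proofs of the two convergence theorems and can be read independently. Section 2.3 gives refinements that go beyond [6].

### 2.1. Composite approximations

Let $S = B \circ g$ be a spectral density, approximated by the spectral densities $S_{n,m} = B_n \circ g_m$. We write $k_{n,m}$, $\mu_{n,m}$ and $V_{n,m}$ for the functions obtained from $S_{n,m}$ through (2) and (1). The hypotheses are those of [6].

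**Assumption 2.1.** *The functions $B_n$ are positive and converge uniformly on $\mathbb{R}$ to the continuous function $B$, the functions $g_m$ converge point-wise to $g$, and all $S_{n,m}$ are bounded by one integrable function $\bar S$.*

The next theorem is [6, Theorems 2.3 and 2.4]. The first half of its proof is the standard argument and is not new. The second half disposes of the mean and the variance together by compactness, with no matrix estimates.

**Theorem 2.2.** *Under Assumption 2.1 the functions $k_{n,m}$ are uniformly bounded and, as $n, m \to \infty$, we have $S_{n,m} \to S$ point-wise and $k_{n,m} \to k$ uniformly. If $\mathbf{\Sigma}$ is positive-definite, then also $\mu_{n,m} \to \mu$ and $V_{n,m} \to V$ uniformly.*

*Proof.* It suffices to take limits along an arbitrary sequence of pairs $(n,m)$ in which both indices tend to infinity. Then $S_{n,m}(\omega) = B(g_m(\omega)) + o(1) \to S(\omega)$. By (2), $k$ and all $k_{n,m}$ are bounded in absolute value by $b = (2\pi)^{-1}\int \bar S$, and dominated convergence gives

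$$
\sup_\tau |k_{n,m}(\tau) - k(\tau)| \le \frac{1}{2\pi}\int_{\mathbb{R}} |S_{n,m} - S|\, d\omega \to 0.
$$

Let $\mathbf{G}(t)$ and $\mathbf{G}_{n,m}(t)$ be the covariance matrices that $k$ and $k_{n,m}$ assign to the points $t, t_1, \dots, t_N$. They belong to the compact set $\mathcal{C}$ of positive-semidefinite matrices with entries in $[-b,b]$, and $\mathbf{G}_{n,m}(t) \to \mathbf{G}(t)$ uniformly in $t$. Equation (1) has the form $(\mu(t), V(t)) = \Phi(\mathbf{G}(t))$, where the map $\Phi$ depends only on $\mathbf{y}$ and $\mathbf{\Sigma}$. Since $\mathbf{K} + \mathbf{\Sigma}$ is invertible throughout $\mathcal{C}$, this map is continuous on $\mathcal{C}$ and hence uniformly continuous. Therefore $\Phi(\mathbf{G}_{n,m}(t)) \to \Phi(\mathbf{G}(t))$ uniformly in $t$. $\square$

### 2.2. Preconditioned approximations

From now on $S$ is the Matérn density (3). For an integer $n \ge 0$, put

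$$
M = n + \lceil\alpha\rceil, \qquad \delta = \lceil\alpha\rceil - \alpha \in [0,1),
$$

so that $\alpha + n = M - \delta$. The preconditioned approximation of [6, Eqs. (11) and (12)] is

$$
S_n^{\mathrm{pre}}(\omega) = \frac{(\lambda^2 + \omega^2)^n}{P_n(\omega)}, \qquad
P_n(\omega) = \sum_{j=0}^{M}\binom{\alpha+n}{j}\lambda^{2(\alpha+n-j)}\omega^{2j}. \tag{4}
$$

Thus $P_n$ is the Taylor polynomial of $(\lambda^2 + \omega^2)^{M-\delta}$ of degree $M$ in $\omega^2$. Its coefficients are positive because $\alpha + n > M - 1$. Restricted to $|\omega| \le \lambda$, the following statement gives [6, Theorem 2.6].

**Theorem 2.3.** *As $n \to \infty$, $S_n^{\mathrm{pre}}(\omega)$ converges to $S(\omega)$ exponentially for every $\omega \in \mathbb{R}$, uniformly on bounded sets.*

*Proof.* By rescaling $\omega$ we may take $\lambda = 1$. Let $u = \omega^2/(1+\omega^2)$, so that $1 - u = 1/(1+\omega^2)$. Then

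$$
T_M(u) := \frac{P_n(\omega)}{(1+\omega^2)^M} = \sum_{j=0}^{M}\binom{\alpha+n}{j}u^j(1-u)^{M-j} \tag{5}
$$

is a polynomial in $u$ of degree at most $M$. For fixed $n$ and $\omega \to 0$ we have $P_n(\omega) = (1+\omega^2)^{M-\delta} + \mathcal{O}(\omega^{2M+2})$, that is, $T_M(u) = (1-u)^\delta + \mathcal{O}(u^{M+1})$. By uniqueness of Taylor polynomials, $T_M$ is the $M$th partial sum of the power series of $(1-u)^\delta$, a function that does not depend on $n$. This series converges for $|u| < 1$, and so it converges exponentially and uniformly on each interval $[0,r]$ with $r < 1$. Bounded sets of frequencies are mapped into such intervals, and the claim follows from

$$
\frac{S_n^{\mathrm{pre}}(\omega)}{S(\omega)} = \frac{(1+\omega^2)^{M-\delta}}{P_n(\omega)} = \frac{(1-u)^\delta}{T_M(u)}. \tag{6}
$$

$\square$

### 2.3. Error bounds

The non-constant terms of the series just found all have the same sign. This makes the rate explicit.

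**Theorem 2.4.** *For every $n \ge 0$ and $\omega \in \mathbb{R}$,*

$$
0 \le 1 - \frac{S_n^{\mathrm{pre}}(\omega)}{S(\omega)} \le \left(\frac{\omega^2}{\lambda^2+\omega^2}\right)^{n+\lceil\alpha\rceil+1}. \tag{7}
$$

*In particular, the relative error is at most $2^{-(n+\lceil\alpha\rceil+1)}$ for $|\omega| \le \lambda$.*

*Proof.* For $0 \le u < 1$ write $(1-u)^\delta = 1 - \sum_{j\ge1} c_j u^j$, where $c_j = \frac{\delta}{j!}\prod_{i=1}^{j-1}(i-\delta) \ge 0$. Letting $u \uparrow 1$ shows that $\sum_{j \ge 1} c_j \le 1$. Hence

$$
0 \le T_M(u) - (1-u)^\delta = \sum_{j>M} c_j u^j \le u^{M+1}\Big(1 - \sum_{j=1}^{M} c_j\Big) \le u^{M+1}\,T_M(u).
$$

Divide by $T_M(u) > 0$ and use (6). $\square$

As (7) holds at all frequencies, it can be integrated. Let $k_n$, $\mu_n$ and $V_n$ be the covariance function, posterior mean and posterior variance belonging to $S_n^{\mathrm{pre}}$.

**Theorem 2.5.** *We have $\sup_\tau |k_n(\tau) - k(\tau)| = \mathcal{O}(n^{-\nu})$, and this order is exact unless $\alpha$ is an integer. For fixed data and positive-definite $\mathbf{\Sigma}$, the uniform errors of $\mu_n$ and $V_n$ are also $\mathcal{O}(n^{-\nu})$.*

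*Proof.* Again take $\lambda = 1$. By (2) and (7),

$$
\begin{aligned}
\sup_\tau |k_n(\tau) - k(\tau)| &= \frac{1}{2\pi}\int_{\mathbb{R}} (S - S_n^{\mathrm{pre}})\, d\omega
\le \frac{1}{2\pi}\int_0^1 u^{M+1/2}(1-u)^{\nu-1}\, du \\
&= \frac{\Gamma(\nu)\,\Gamma(M+3/2)}{2\pi\,\Gamma(M+3/2+\nu)} = \mathcal{O}(n^{-\nu}).
\end{aligned} \tag{8}
$$

Now use the set $\mathcal{C}$ and the map $\Phi$ from the proof of Theorem 2.2, with $b = k(0)$. The map is rational with no poles on the compact convex set $\mathcal{C}$, so it is Lipschitz there. This transfers the rate to $\mu_n$ and $V_n$.

For the lower bound, suppose that $0 < \delta < 1$. The polynomial $T_M$ is decreasing on $[0,1]$. By (5) and Bernoulli's inequality $1 - \delta/j \ge (1-1/j)^\delta$, applied for $j \ge 2$,

$$
T_M(u) \ge T_M(1) = \binom{M-\delta}{M} = \prod_{j=1}^{M}\Big(1 - \frac{\delta}{j}\Big) \ge (1-\delta)M^{-\delta}.
$$

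Since $1 - u \le \omega^{-2}$, equation (6) gives $S_n^{\mathrm{pre}}(\omega) \le S(\omega)/2$ whenever $\omega^2 \ge CM$, where $C = (2/(1-\delta))^{1/\delta}$. The left-hand side of (8) is therefore at least $(4\pi)^{-1}\int_{\omega^2 \ge CM} S\, d\omega$, which is asymptotic to a positive multiple of $M^{-\nu}$. $\square$

## 3. EXAMPLE AND COMPARISON

In this section we illustrate the change of variable and describe which parts of the earlier arguments it removes.

### 3.1. A fractional Matérn example

Take $\lambda = 1$ and $\alpha = 7/3$, the exponent used in the experiments of [6]. Then $\delta = 2/3$, and the first two denominators in (4) are

$$
\begin{aligned}
P_0(\omega) &= 1 + \tfrac{7}{3}\omega^2 + \tfrac{14}{9}\omega^4 + \tfrac{14}{81}\omega^6, \\
P_1(\omega) &= 1 + \tfrac{10}{3}\omega^2 + \tfrac{35}{9}\omega^4 + \tfrac{140}{81}\omega^6 + \tfrac{35}{243}\omega^8.
\end{aligned}
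$$

Every non-constant coefficient changes with $n$. The transformation (5) turns these into

$$
\begin{aligned}
T_3(u) &= 1 - \tfrac{2}{3}u - \tfrac{1}{9}u^2 - \tfrac{4}{81}u^3, \\
T_4(u) &= 1 - \tfrac{2}{3}u - \tfrac{1}{9}u^2 - \tfrac{4}{81}u^3 - \tfrac{7}{243}u^4.
\end{aligned}
$$

Increasing $n$ now only appends the next term of the series of $(1-u)^{2/3}$.

### 3.2. Comparison of proofs

In the variable $\omega$, each $P_n$ truncates a different series, so the proof in [6] has to control a remainder uniformly over a family of functions. It writes the remainder in Lagrange form and splits the relative error into three factors. One factor is a ratio of factorial-type products, which is bounded separately. The other two involve an unknown intermediate point and need care because that point depends on $n$. They are best multiplied together before estimating, and if this is done, that argument can also be extended beyond $|\omega| \le \lambda$.

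The proof of Theorem 2.3 has no remainder formula, intermediate point or factorial bound, and it never uses the values of the coefficients in (5). It needs only the uniqueness of Taylor polynomials and the convergence of one power series inside its disc of convergence. It also explains the observation in [6] that preconditioning appears to enlarge the region of convergence. The entire frequency axis is mapped into $0 \le u < 1$, and the band $|\omega| \le \lambda$ is merely the part $u \le 1/2$.

The gain for composite approximations is more modest, since the argument in [6] is already short once the two theorems of [4] that it cites are granted. The proof of Theorem 2.2 replaces those citations by one integral inequality and one appeal to uniform continuity.

## 4. CONCLUSION AND DISCUSSION

We gave short proofs of the convergence theorems for composite and preconditioned spectral approximations. Identifying preconditioning with Euler's transformation removed both the remainder calculation and the restriction on the frequency. It also showed that for non-integer $\alpha$ the uniform covariance error is of exact order $n^{-\nu}$. The method is thus asymptotically slower than the best rational approximations of [8], whose uniform covariance error is root-exponentially small for $\alpha > 1$, but it has the advantage of closed-form coefficients.

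We have neither used nor reproved the auxiliary Theorem 2.5 of [6], on Taylor series of the inner function $g$, which requires further hypotheses. For example, $S(\omega) = 1/(2+\omega^2)$ is analytic with values in $(0,1]$ on $[-6/5, 6/5]$, yet the Taylor series of $g = \sqrt{1/S - 1} = \sqrt{1+\omega^2}$ has radius of convergence one. Theorem 2.2 is unaffected, as the convergence of $g_m$ is one of its hypotheses. Whether expanding inner functions in the variable $u$ gives useful composite approximations is a question for further work.
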